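\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\allowdisplaybreaks
\begin{document}

\title{Exact Error Floor and Optimal Loss Tolerance of Federated Random Walk Averaging over Unreliable Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated random walk averaging (FedRW) trains models along parallel chains of clients and averages those that survive transmission. Wang \emph{et al.} bounded its error floor from above and asked for matching lower bounds. We determine the floor exactly for independent chains, exact gradients, small step sizes, smooth client losses and a $\mu$-Polyak--{\L}ojasiewicz global loss. Let each hop succeed with a sender-dependent probability in $[s,1]$, and let the walk be doubly stochastic, with uniform start and second singular value at most $\lambda$. Under $(\alpha,\sigma)$-dissimilarity at every client, the worst floor over all network sizes and chain lengths is $\alpha^2\delta^2/(2\mu(1-\sigma^2\delta^2))$ with $\delta=\frac{1-s}{1+s}\cdot\frac{1+\lambda}{1-\lambda}$, and it is infinite if $\sigma\delta\ge1$.

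We then determine how much a better topology or routing rule can achieve. Consider $U$ clients on an undirected network of degree $d\ge3$, with $\sigma=1$, chain length $\log U\ll Q=U^{o(1)}$, and losses that may vary from hop to hop. With the best loss-oblivious routing, the worst floor is bounded if $s>(d-1)^{-1/2}$ and unbounded if $s<(d-1)^{-1/2}$. Under mean-square dissimilarity the threshold is $(d-1)^{-1/4}$, and we find the exact growth exponent beyond it. Non-backtracking walks on Ramanujan graphs attain both thresholds. The mean-square threshold cannot be beaten even for static losses by rules that see all link qualities within $o(\log U)$ hops, and the uniform walk fails strictly earlier on regular networks.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
Federated learning (FL) over wireless networks has to cope with clients whose data differ and with links that lose packets. Wang \emph{et al.} \cite{FedRW} address both with federated random walk averaging (FedRW). The server launches $M$ random walk (RW) chains, each chain updates the model at $Q$ successive clients, and a single failed hop discards the chain. The server averages the models that return.

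Under the $\mu$-Polyak--{\L}ojasiewicz (P{\L}) condition and $(\alpha,\sigma)$-dissimilarity, the error floor in \cite[Theorem 1]{FedRW} can be written as $\cB(2\sqrt{\Delta})$, where
\begin{equation}\label{eq:B}
\cB(\delta)=\frac{\alpha^2\delta^2}{2\mu(1-\sigma^2\delta^2)}\quad\text{if }\sigma\delta<1,\qquad \cB(\delta)=\infty\quad\text{otherwise},
\end{equation}
and $\Delta$ is the expected fraction of all possible paths that are not delivered. In the most favorable case every path is launched, and $\Delta$ is the average failure probability of a chain. Even then the bound is void for long chains. The authors leave matching lower bounds as an open question.

At small step sizes, a lost chain by itself only costs time. The lasting error comes from the fact that the surviving chains are a biased sample, which favors regions with good links. This bias compounds along a chain, while the mixing of the walk dissipates it. We ask where the two effects balance, and how far the balance can be moved by choosing the network and the paths.

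\subsection{Related Work}
Table~\ref{tab:related} summarizes the closest results, which come from three areas.

In single-hop FL, Chen \emph{et al.} \cite{Chen} bounded the error floor through packet error rates. It is also known that unequal effective client weights change the objective, with an error controlled by a divergence between the actual and intended weights \cite{FedNova,Outage,Rodio}. The bias disappears under uniform outage \cite{Outage} and can be corrected by inverse probability weighting \cite{Rodio,IPW}. Floors of the shape \eqref{eq:B} are standard for biased gradients \cite{Biased}, and have lower bounds in Byzantine-robust learning \cite{Allouah,Ruan}. Our Proposition~\ref{prop:reduction} is an exact form of this familiar reduction. Our contribution is to determine the weights that multi-hop survival can produce.

For walks that can be terminated, Chen \emph{et al.} \cite{PacMan} studied a malicious node that kills walks. They bound the resulting error by the total variation distance of a quasi-stationary distribution from the target, and this distance remains a parameter of their bound. Rudolf and Wang \cite{RW} perturb quasi-stationary distributions of self-adjoint generators, in the spirit of Davis and Kahan \cite{DK}. Del Moral and Gerber \cite{DG} give time-uniform perturbation bounds for general Feynman--Kac models, with model-dependent constants. FedRW requires the law of every intermediate position of a possibly directed walk, given survival to the end, with constants that do not depend on the network size.

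In spectral graph theory, non-backtracking walks on expanders are known to mix faster than uniform walks \cite{ABLS}. Lubetzky and Peres \cite{LP} proved that Ramanujan graphs minimize $L^p$ mixing times. We use their decomposition of the non-backtracking matrix. Interpolation and large deviations of the distance from a vertex also appear in their proof. To our knowledge, the exact floor and the loss tolerance thresholds below are new.

\begin{table}[t]
\centering
\caption{Comparison with the Closest Results}\label{tab:related}
\begin{tabular}{lll}
\toprule
\textbf{Work} & \textbf{Error is controlled by} & \textbf{Type of result}\\
\midrule
FedRW \cite{FedRW} & Fraction of undelivered paths & Upper bound, void for long chains\\
Single-hop FL \cite{Chen,FedNova,Outage,Rodio} & Error rates or effective weights & Bounds without multi-hop survival\\
Terminated walks \cite{PacMan} & A quasi-stationary distribution & Bounds in terms of that distribution\\
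Perturbation theory \cite{RW,DG} & Size of the perturbation & Self-adjoint or model-dependent bounds\\
\midrule
Theorem~\ref{thm:floor} & Link spread and singular value & Exact worst case over all $U$ and $Q$\\
Theorems~\ref{thm:converse}--\ref{thm:local} & Link spread and degree & Exact thresholds over routing rules\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contribution and Organization}
All results concern independent chains, exact gradients and unweighted averaging of the survivors. The floor is measured in the limit of small step sizes, and $s$ is the ratio of the worst to the best hop success probability.
\begin{itemize}
\item \textbf{Exact error floor:} For doubly stochastic walks with uniform start and second singular value at most $\lambda$, and for sender-dependent losses, $2\sqrt\Delta$ can be replaced by $\delta_\star=\frac{1-s}{1+s}\cdot\frac{1+\lambda}{1-\lambda}$. The floor $\cB(\delta_\star)$ is the exact worst case over all $U$ and $Q$. For arbitrary link-dependent losses, $\delta_\star$ grows by a factor of at most $2/(1+\lambda)$.
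\item \textbf{Optimal loss tolerance:} Let the network be undirected of degree $d\ge3$, with $\sigma=1$, $\log U\ll Q=U^{o(1)}$ and hop-dependent losses. The optimal threshold for a bounded floor, over all topologies and loss-oblivious routing rules, is $s=(d-1)^{-1/2}$ under per-client dissimilarity and $s=(d-1)^{-1/4}$ under mean-square dissimilarity. The rules may have unlimited memory.
\item \textbf{A limit on distributed path selection:} In the same regime, the mean-square converse holds for static losses and for rules that inspect all links within $o(\log U)$ hops. The uniform walk on a regular network does not reach this threshold.
\end{itemize}

Section~\ref{sec:model} gives the model, and Section~\ref{sec:problem} reduces the floor to the weights of the surviving chains. Section~\ref{sec:floor} computes the floor and Section~\ref{sec:routing} treats path selection. Section~\ref{sec:numbers} evaluates the formulas, and Section~\ref{sec:conclusion} concludes.

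\section{System Model}\label{sec:model}
\subsection{Learning Objective}
Client $i\in\{1,\dots,U\}$ has a loss $f_i:\mathbb R^n\to\mathbb R$. The global loss is $F=\frac1U\sum_if_i$, with infimum $F^*>-\infty$.

\begin{assumption}\label{as:pl}
For all $w$, $\|\nabla F(w)\|^2\ge2\mu(F(w)-F^*)$, where $\mu>0$.
\end{assumption}
\begin{assumption}\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz, for some $L\ge\mu$.
\end{assumption}

The norm $\|\cdot\|$ on models is Euclidean. For vectors indexed by clients, or by another finite set, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refer to the uniform probability measure. Products and inequalities between such vectors are entrywise. We write $\Pi y=\langle y,\one\rangle\one$.

\subsection{Network and Transmission Model}
The clients form a directed graph, and the server is linked to every client. Let $B^+(o,j)$ be the set of clients reachable from $o$ in at most $j$ client-to-client hops, and $B^-(o,j)$ the set from which $o$ is so reachable. The network has \emph{branching $D$}, for an integer $D\ge2$, if $|B^\pm(o,j)|\le3D^j$ for all $o$ and $j$. This covers directed networks with in- and out-degrees at most $D$, and undirected networks with degrees at most $d=D+1$.

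A chain follows a walk $X_1,\dots,X_Q$ in the graph, and $X_0=X_{Q+1}$ is the server. Given the walk, hops $q=0,\dots,Q$ succeed independently with probabilities $E_q(X_q,X_{q+1})$. The chain \emph{survives} if all hops succeed. The \emph{loss pattern} $(E_q)$ is the same in every round. It has \emph{spread} $s\in(0,1)$ if all its values lie in $[s,1]$. A common factor in $E_q$ cancels on conditioning on survival, so $s$ is best read as the ratio of the worst link to the best. The pattern is \emph{sender-dependent} if $E_q(i,j)$ does not depend on $j$, and \emph{static} if it does not depend on $q$.

\begin{definition}\label{def:rules}
A routing rule specifies the law of the full walk $(X_1,\dots,X_Q)$.
\begin{enumerate}
\item The rule is \emph{oblivious} if this law does not depend on the loss pattern.
\item It is a \emph{$\lambda$-mixing walk}, for $0\le\lambda<1$, if it is an oblivious Markov chain with uniform $X_1$ and a doubly stochastic matrix $P$ such that $\|P-\Pi\|_{2\to2}\le\lambda$.
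\item It is \emph{$r$-local} if the law of $X_1$ depends on the pattern only through $E_0$, and the law of $X_{q+1}$ given $X_1,\dots,X_q$ depends on it only through the links leaving $\bigcup_{j\le q}B^+(X_j,r)$.
\end{enumerate}
\end{definition}

Oblivious and local rules may use the whole topology and the whole history of the chain, so they may be self-avoiding. The uniform walk of \cite[Algorithm 1]{FedRW} is doubly stochastic on a regular network. The greedy and beam search rules of \cite{FedRW} use link information with look-ahead $r=1$.

\subsection{Data Heterogeneity}
\begin{definition}\label{def:dis}
Fix $\alpha>0$ and $\sigma\ge1$, and put $G(w)=(\alpha^2+\sigma^2\|\nabla F(w)\|^2)^{1/2}$. For $p\in\{2,\infty\}$, the losses are \emph{$p$-dissimilar} if $\big\|(\|\nabla f_i(w)\|)_{i}\big\|_p\le G(w)$ for all $w$.
\end{definition}
The case $p=\infty$ is the per-client condition of \cite[Definition 1]{FedRW}. The case $p=2$ is the weaker mean-square condition used, for example, in \cite{SCAFFOLD}.

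\section{FedRW and Problem Formulation}\label{sec:problem}
\subsection{Learning Procedure}
In round $t$, each of $M$ chains starts from $w_0=w^t$ and performs $w_q=w_{q-1}-\eta\nabla f_{X_q}(w_{q-1})$ for $q=1,\dots,Q$. Walks and losses are independent across chains and rounds. The server sets $w^{t+1}$ to the mean of $w_Q$ over the surviving chains, and keeps $w^t$ if none survives.

As in the proof in \cite{FedRW}, gradients are exact and there is no projection. That proof represents a chain by its last gradient. We analyze all $Q$ updates, which is why Assumption~\ref{as:smooth} is imposed on each client.

\subsection{Problem Formulation}
Fix a network, a routing rule, a loss pattern, $Q$ and $M$. The \emph{error floor} is
\begin{equation}
\cE_p=\sup\ \limsup_{\eta\downarrow0}\ \limsup_{t\to\infty}\ \E[F(w^t)-F^*].
\end{equation}
The supremum is over $n$, $L$, $w^0$ and all $p$-dissimilar losses that satisfy Assumptions~\ref{as:pl} and \ref{as:smooth}. The floor of \cite{FedRW} is stated for $\eta=1/L$ and does not depend on $L$. Since $L$ can always be increased, any valid floor of that kind is at least $\cE_\infty$.

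\subsection{Problem Simplification}
Define the \emph{survivor weights} and their \emph{bias} by
\begin{align}
\nu_i&=\frac UQ\sum_{q=1}^Q\Prb(X_q=i\mid\text{survival}),\label{eq:nu}\\
\delta_p&=\max\{\langle\one,y\rangle:\|y\|_p\le1,\ \langle\nu,y\rangle=0\}=\min_{b\in\mathbb R}\|\one-b\nu\|_{p'},\label{eq:delta}
\end{align}
where $1/p+1/p'=1$. The second equality is the dual formula for the distance to a subspace. Since $\langle\nu,\one\rangle=1$, we have $\delta_p<1$. Replacing $y$ by a convex combination of $y$ and $\one$ shows that
\begin{equation}\label{eq:test}
\|y\|_p\le1\ \text{ and }\ \langle\nu,y\rangle\le0\quad\Longrightarrow\quad\delta_p\ge\langle\one,y\rangle .
\end{equation}

\begin{proposition}\label{prop:reduction}
For every $M\ge1$ and $p\in\{2,\infty\}$, we have $\cE_p=\cB(\delta_p)$. Moreover, let $h=\eta Q$ and $\hat\delta^2=\delta_p^2+12LhU^{2/p}$, and let $\zeta$ be the probability that some chain survives a round. If the losses are $p$-dissimilar, Assumptions~\ref{as:pl} and \ref{as:smooth} hold, and $\sigma\hat\delta<1$, then
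\begin{equation}\label{eq:rate}
\E[F(w^t)-F^*]\le\Big(1-\tfrac12\zeta h\mu(1-\sigma^2\hat\delta^2)\Big)^t\,(F(w^0)-F^*)+\cB(\hat\delta).
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:reduction}.
\end{proof}

\begin{remark}
The survival probability enters only the speed of convergence. Also, $\delta_2^2=1-\|\nu\|_2^{-2}$, so
\begin{equation}\label{eq:chi}
\cE_2\ge\frac{\alpha^2}{2\mu}\big(\|\nu\|_2^2-1\big),\qquad\text{with equality if }\sigma=1 .
\end{equation}
For $\sigma>1$, the floor $\cE_2$ is infinite as soon as $\|\nu\|_2^2\ge\sigma^2/(\sigma^2-1)$.
\end{remark}

\section{Exact Error Floor of FedRW Over Unreliable Links}\label{sec:floor}
\subsection{Matching Upper and Lower Bounds}
We start from the usual forward--backward factorization.

\begin{lemma}\label{lem:fb}
Let $Y_1,\dots,Y_Q$ be a Markov chain on a finite set, with uniform start and doubly stochastic matrix $P$. Let $X_q$ be a function of $Y_q$, and let the pattern have spread $s$. Given survival, $Y_q$ has density $u_qv_q/\langle u_q,v_q\rangle$, where $s\one\le u_1,v_Q\le\one$ and
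\begin{equation}\label{eq:fb}
sP^\top u_q\le u_{q+1}\le P^\top u_q,\qquad sPv_{q+1}\le v_q\le Pv_{q+1}.
\end{equation}
If $X_q=Y_q$ and the pattern is sender-dependent, then $u_1$ is constant and $u_{q+1}=P^\top(E_qu_q)$.
\end{lemma}
\begin{proof}
Let $u_q$ and $v_q$ be the conditional expectations, given $Y_q$, of $\prod_{j<q}E_j(X_j,X_{j+1})$ and $\prod_{j\ge q}E_j(X_j,X_{j+1})$. The Markov property gives the density. Conditioning on one step gives the recursions, because the reversed chain has matrix $P^\top$.
\end{proof}

\begin{theorem}\label{thm:floor}
Fix $s\in(0,1)$ and $\lambda\in[0,1)$, and put
\begin{equation}
\kappa=\frac{1-s}{1+s},\qquad\delta_\star=\frac{1-s}{1+s}\cdot\frac{1+\lambda}{1-\lambda}.
\end{equation}
\begin{enumerate}
\item For all $U$ and $Q$, every $\lambda$-mixing walk and every pattern of spread $s$ satisfy $\delta_\infty\le\delta_\star+\kappa=2\delta_\star/(1+\lambda)$. If the pattern is sender-dependent, then $\delta_\infty\le\delta_\star$.
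\item For every $x<\min\{\delta_\star,1\}$, there are a symmetric $\lambda$-mixing walk and a static sender-dependent pattern of spread $s$ such that $\delta_\infty\ge x$ for all large $Q$.
\end{enumerate}
Hence, for every $M$, the supremum of $\cE_\infty$ over $U$, $Q$, $\lambda$-mixing walks and sender-dependent patterns of spread $s$ equals $\cB(\delta_\star)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:floor}.
\end{proof}

\begin{remark}
The condition of \cite[Proposition 1]{FedRW} amounts to $4\sigma^2\Delta<1$. For sender-dependent losses, the exact condition for a finite worst-case floor is
\begin{equation}
\sigma\,\frac{1-s}{1+s}<\gamma,\qquad\text{where }\gamma=\frac{1-\lambda}{1+\lambda}.
\end{equation}
Suppose that a model consists of $\beta$ packets, each with error rate at most $\varrho$ and up to $R$ retransmissions. Then one may take $s=(1-\varrho^{R+1})^\beta$, and $\beta\varrho^{R+1}<2\gamma/(\sigma+\gamma)$ suffices. This retransmission limit does not grow with $Q$ or $U$.
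\end{remark}

\begin{remark}
The floor is not monotone in the total reliability, which is the quantity maximized in \cite{FedRW}. In the example for part 2, the floor is zero if every client link has success probability $s$. Making the outgoing links of a minority of the clients perfect raises it to at least $\cB(x)$, which may be infinite.
\end{remark}

\subsection{Dependence on the Chain Length}
For a fixed chain length, the worst bias is determined up to a constant factor.

\begin{proposition}\label{prop:finite}
Let $\varepsilon=1-s$ and $z=\min\{1,\varepsilon Q,\varepsilon/(1-\lambda)\}$. For every $Q$, the supremum of $\delta_\infty$ over $U$, $\lambda$-mixing walks and patterns of spread $s$ lies in $[z/17,\,2z]$.
\end{proposition}
\begin{proof}
Each $X_q$ is uniform before conditioning, so $s^{Q+1}\nu\le\one$. Taking $b=s^{Q+1}$ in \eqref{eq:delta} gives $\delta_\infty\le1-s^{Q+1}\le2\varepsilon Q$. Theorem~\ref{thm:floor} gives $\delta_\infty\le2\varepsilon/(1-\lambda)$. This proves the upper bound.

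For the lower bound we use the random-cluster representation \cite{FK}. Take two clients, labeled $\pm1$. Each step is \emph{open} with probability $\lambda$, in which case the walk stays, and otherwise it draws a uniform client. Client $+1$ sends with success probability $1$ and client $-1$ with $s$. The survival probability of a walk is then proportional to $\exp(\omega\sum_qX_q)$, where $\omega=\frac12\ln(1/s)\ge\varepsilon/2$.

The open steps join the positions into intervals $I$. Given these intervals, the survival probability is proportional to $\prod_I\cosh(\omega|I|)$, and the mean of $X_q$ given survival is $\tanh(\omega|I_q|)$, where $q\in I_q$. Both quantities are nondecreasing in the set of open steps. Harris' inequality \cite{Harris} says that nondecreasing functions of independent bits are nonnegatively correlated. With $\ell=\lceil\frac12\min\{Q,1/(1-\lambda)\}\rceil$, it gives
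\[
\E[X_q\mid\text{survival}]\ge\E\tanh(\omega|I_q|)\ge\lambda^{\ell-1}\tanh(\omega\ell)\ge\tfrac12\tanh(z/4)\ge0.122z .
\]
Thus $\nu_{\pm1}=1\pm m$ with $m\ge0.122z$. The vector with $y_{-1}=1$ and $y_{+1}=-(1-m)/(1+m)$ gives $\delta_\infty\ge m/(1+m)\ge z/17$.
\end{proof}

\section{Limits of Topology Design and RW Path Selection}\label{sec:routing}
We now let the designer choose any network of branching $D$ and a routing rule. Fix $D$ and $s$, and define $\theta>0$ by
\begin{equation}
s=D^{-\theta}.
\end{equation}
Asymptotic statements refer to the regime
\begin{equation}\label{eq:regime}
U\to\infty,\qquad Q/\log U\to\infty,\qquad Q=U^{o(1)}.
\end{equation}
Some restriction on $Q$ is needed at both ends. Short chains with uniform marginals have $\nu\le s^{-Q-1}\one$, and a chain that visits every client exactly once has $\nu=\one$.

\subsection{Converse for All Oblivious Rules}
A walk that passes through a client $o$ is necessarily near $o$ just before and just after, whatever rule it follows. Good links near $o$ therefore reward both halves of the visit. This yields the following bounds.

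\begin{theorem}\label{thm:converse}
In the regime \eqref{eq:regime}, take any networks of branching $D$ and any oblivious rules. For all large $U$ there is a sender-dependent pattern of spread $s$, which may depend on the hop, with the following property.
\begin{enumerate}
\item If $\theta\le1/2$, then $\|\nu\|_2^2\ge s^6U^{4\theta-1}/(49Q^4)$.
\item If $\theta>1/2$, then some set $A$ of $o(U)$ clients has $\langle\nu,\one_A\rangle=1-o(1)$, and $\delta_\infty=1-o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

\subsection{Optimality of Non-Backtracking Walks}
Call an undirected $(D+1)$-regular graph \emph{Ramanujan} if all its adjacency eigenvalues, apart from one copy of $D+1$, have modulus at most $2\sqrt D$. Such graphs exist for every $D\ge2$ and every large even $U$ \cite[Corollary 1.3]{HMY}. The \emph{non-backtracking walk} draws a uniform directed edge $Y_1$, and then draws $Y_{q+1}$ uniformly from the $D$ edges that continue $Y_q$ without reversing it. The client $X_q$ is the head of $Y_q$.

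\begin{theorem}\label{thm:nb}
Let $\theta<1/2$, and let $a\in(2,4]$ satisfy $a<1/\theta$. There are $C,c>0$, depending only on $D$, $s$ and $a$, such that the non-backtracking walk on any $(D+1)$-regular Ramanujan graph satisfies
\begin{equation}
\|\nu\|_2^2\le CU^{4/a-1},\qquad\delta_\infty\le1-c
\end{equation}
for every $Q$ and every pattern of spread $s$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:nb}.
\end{proof}

Let $\cE_p^{\rm opt}$ be the infimum, over networks of branching $D$ and oblivious rules, of the supremum of $\cE_p$ over patterns of spread $s$.

\begin{corollary}\label{cor:phase}
Let $\sigma=1$. In the regime \eqref{eq:regime}, along even $U$,
\[
\cE_\infty^{\rm opt}\ \begin{cases}=O(1),&s>D^{-1/2},\\ \to\infty,&s<D^{-1/2},\end{cases}
\qquad\quad
\cE_2^{\rm opt}=\begin{cases}O(1),&s>D^{-1/4},\\ U^{\min\{4\theta-1,\,1\}+o(1)},&s<D^{-1/4}.\end{cases}
\]
The same holds if only undirected $(D+1)$-regular networks are allowed.
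\end{corollary}
\begin{proof}
Apply Proposition~\ref{prop:reduction} and \eqref{eq:chi}. The lower bounds follow from Theorem~\ref{thm:converse}. For $p=2$ and $\theta>1/2$, use its first part with $D^{-1/2}$ in place of $s$. The upper bounds follow from Theorem~\ref{thm:nb}, with $a=4$ if $\theta<1/4$ and $a\uparrow1/\theta$ if $1/4\le\theta<1/2$. For $\theta\ge1/2$, use $\|\nu\|_2^2\le U$.
\end{proof}

\subsection{Distributed Loss-Aware Path Selection}
The rules proposed in \cite{FedRW} adapt to nearby link qualities. We show that such information does not move the mean-square threshold. The tool is a dichotomy that holds for every rule.

\begin{lemma}\label{lem:trap}
Let the links leaving the server or a client in $A$ have success probability $1$, and let all other links have success probability $s$. Let $N=|\{1\le q\le Q:X_q\in A\}|$. If $\E[s^{-N}\one\{X_c=o\}]\ge H/U$ for some position $c$, client $o$ and $H>0$, then
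\begin{equation}
\|\nu\|_2^2\ge\frac1{4Q^2}\min\Big\{\frac{H^2}U,\ \frac U{|A|}\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
Conditioning on survival multiplies the law of the walk by $s^{-N}/Z$, where $Z=\E s^{-N}$. If $Z\le2$, then $\nu_o\ge H/(2Q)$, and we use $\|\nu\|_2^2\ge\nu_o^2/U$. If $Z>2$, then $\Prb(N=0\mid\text{survival})<1/2$. Hence $\langle\nu,\one_A\rangle\ge1/(2Q)$, and we use $\langle\nu,\one_A\rangle^2\le\|\nu\|_2^2\,|A|/U$.
\end{proof}

\begin{theorem}\label{thm:local}
Let $\theta>1/4$ and $Q\ge2\log_DU+1$. For every network of branching $D$ and every $r$-local rule, there is a static sender-dependent pattern of spread $s$ such that
\begin{equation}
\|\nu\|_2^2\ge\frac{s^4}{48\,Q^2D^r}\,U^{(4\theta-1)/(4\theta+1)}.
\end{equation}
In particular, if $r=o(\log U)$, then $\cE_2$ grows at least polynomially in $U$ in the regime \eqref{eq:regime}.
\end{theorem}
\begin{proof}
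Put $k=\lfloor2\log_DU/(4\theta+1)\rfloor$, so that $2k+1\le Q$. Run the rule with all links perfect, and choose $o$ with $\Prb(X_{k+1}=o)\ge1/U$. Let
\[
A=B^+(o,k)\cup\bigcup_{i\in B^-(o,k)}B^+(i,r),\qquad\text{so that }|A|\le12D^{k+r}.
\]
Now switch to the pattern of Lemma~\ref{lem:trap}. Every walk with $X_{k+1}=o$ has $X_1,\dots,X_k\in B^-(o,k)$, so the rule sees only perfect links until it has chosen $X_{k+1}$. The probability that $X_{k+1}=o$ is therefore unchanged. On this event $X_1,\dots,X_{2k+1}\in A$, so the lemma applies with $H=s^{-2k}$. Finally,
\[
H^2/U\ge s^4U^{(4\theta-1)/(4\theta+1)}\qquad\text{and}\qquad U/D^k\ge U^{(4\theta-1)/(4\theta+1)}.\qedhere
\]
\end{proof}

\subsection{Suboptimality of the Uniform Walk}
The uniform walk can turn back, so it lingers in a good region for longer.

\begin{proposition}\label{prop:uniform}
Let $s<(D^{1/4}+D^{3/4})/(D+1)$. There is $c>0$ such that, in the regime \eqref{eq:regime} and for large $U$, the uniform walk with uniform start on any undirected $(D+1)$-regular network has $\|\nu\|_2^2\ge U^c$ for some static sender-dependent pattern of spread $s$.
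\end{proposition}
\begin{proof}
Increasing $s$ only shrinks the class of patterns, so we may assume that $s=(D^\tau+D^{1-\tau})/(D+1)$ with $1/4<\tau<1/2$. Let $S_j=\xi_1+\dots+\xi_j$, where the $\xi_j$ are independent and equal $-1$ with probability $1/(D+1)$ and $+1$ otherwise. Then $\E D^{-\tau\xi_1}=s$. After tilting by $D^{-\tau\xi}/s$, the steps have a mean $v>0$.

Let $\mathcal A$ be the event that $|S_j-vj|\le k^{2/3}$ for all $j\le k$. For $k\ge8$, Kolmogorov's inequality gives $\mathcal A$ tilted probability at least $1/2$. Hence
\[
\Prb(\mathcal A)\ge\tfrac12s^kD^{\tau(vk-k^{2/3})}.
\]
Fix a client $o$. Every other client in its component has a neighbor closer to $o$. The distance $d_j$ from $o$ of a walk started at $o$ can thus be coupled with $(\xi_j)$ so that $d_{j+1}\le\max\{d_j+\xi_{j+1},1\}$. By induction, $d_j\le1+\max_{0\le i\le j}(S_j-S_i)$. On $\mathcal A$, the walk therefore stays for $k$ steps in $A=B^+(o,\lfloor1+vk+2k^{2/3}\rfloor)$.

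Given $X_{k+1}=o$, the past and the future of the chain are independent uniform walks from $o$. Lemma~\ref{lem:trap} applies with $H=\frac14D^{2\tau(vk-k^{2/3})}$. Taking $k=\lfloor2\log_DU/(v(4\tau+1))\rfloor$ gives $\|\nu\|_2^2\ge U^{(4\tau-1)/(4\tau+1)-o(1)}$.
\end{proof}

\begin{remark}
These are limits on path selection with unweighted averaging. They do not apply to schemes that reweight or deliberately discard chains. For example, a sender that knows $E_q$ can discard the model with probability $1-s/E_q$. For a walk with uniform marginals this restores $\nu=\one$, and it lowers the survival probability to $s^{Q+1}$.
\end{remark}

\section{Numerical Results and Analysis}\label{sec:numbers}
The numbers in this section are evaluations of the formulas above. Take $\lambda=0.9$ and sender-dependent losses of at most $1\%$ per hop. Then $\delta_\star\approx0.0955$. The worst floor over all chain lengths is about $0.0046\,\alpha^2/\mu$ for $\sigma=1$, and it is finite exactly when $\sigma<1/\delta_\star\approx10.47$. In comparison, if every hop loses $1\%$, the bound $\cB(2\sqrt\Delta)$ is infinite for all $\sigma$ once $Q\ge28$.

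Table~\ref{tab:tolerance} lists the critical values of $1-s$. On networks of degree three, forbidding the walk to return over the link it has just used more than triples the best mean-square tolerance.

\begin{table}[t]
\centering
\caption{Critical Values of $1-s$ on Undirected $d$-Regular Networks, $\sigma=1$ (Rounded)}\label{tab:tolerance}
\begin{tabular}{lcccc}
\toprule
Degree $d=D+1$ & 3 & 4 & 6 & 10\\
\midrule
Optimal, per-client dissimilarity & 29.3\% & 42.3\% & 55.3\% & 66.7\%\\
Optimal, mean-square dissimilarity & 15.9\% & 24.0\% & 33.1\% & 42.3\%\\
Uniform walk, mean-square dissimilarity (upper bound) & 4.3\% & 10.1\% & 19.3\% & 30.7\%\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
The small-step error floor of FedRW with independent chains is governed by the inequality among links and by the mixing of the walk. For $\lambda$-mixing walks and sender-dependent losses, its worst value is exactly $\cB(\delta_\star)$. On bounded-degree networks in the regime \eqref{eq:regime}, non-backtracking walks on Ramanujan graphs attain the optimal loss tolerance among oblivious rules, and local link information does not improve the mean-square threshold.

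Several cases remain open. For general link-dependent losses, Theorem~\ref{thm:floor} leaves a factor $2/(1+\lambda)$ in the bias. We do not decide boundedness at the two thresholds themselves, or whether the per-client converse holds for static losses. Chains that are coupled through a shared list of visited clients, as in \cite[Algorithm 2]{FedRW}, are also not covered.

\appendices
\section{Proof of Proposition~\ref{prop:reduction}}\label{app:reduction}
Write $\delta=\delta_p$, $\Gamma=U^{1/p}$ and $g(w)=\frac1U\sum_i\nu_i\nabla f_i(w)$. Assume $Lh\le1/2$, which holds whenever $\sigma\hat\delta<1$.

\emph{One round.} Start from $w$ and write $G=G(w)$. Then $\|\nabla F(w)\|\le G$ and $\|\nabla f_i(w)\|\le\Gamma G$. By induction, every chain satisfies $\|w_q-w\|\le2\eta q\Gamma G$. Consequently,
\[
\Big\|w_Q-w+\eta\sum_{q=1}^Q\nabla f_{X_q}(w)\Big\|\le Lh^2\Gamma G .
\]
Given the set of surviving chains, each of their walks has the law conditioned on survival. Let $\E'$ denote expectation given that this set is nonempty. The server's step $W$ satisfies
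\begin{equation}\label{eq:step}
\|W\|\le2h\Gamma G,\qquad\|\E'W+hg(w)\|\le Lh^2\Gamma G .
\end{equation}

\emph{Upper bound.} Smoothness and \eqref{eq:step} give $\E'F(w+W)\le F(w)-h\nabla F^\top g+3Lh^2\Gamma^2G^2$. Let $b$ attain the minimum in \eqref{eq:delta}. Then $|1-b|\le\delta<1$, and H\"older's inequality gives $\|\nabla F-bg\|\le\delta G$. Squaring yields $2b\nabla F^\top g\ge\|\nabla F\|^2-\delta^2G^2$. Using $b\le2$ and then Assumption~\ref{as:pl},
\begin{align*}
\E'F(w+W)&\le F(w)-\frac h{2b}\big(\|\nabla F\|^2-\hat\delta^2G^2\big)\\
&\le F(w)-\frac{h\mu(1-\sigma^2\hat\delta^2)}b\big(F(w)-F^*-\cB(\hat\delta)\big).
\end{align*}
Thus $e_t=\E[F(w^t)-F^*]-\cB(\hat\delta)$ satisfies $e_{t+1}\le Je_t$, where $J=1-\zeta h\mu(1-\sigma^2\hat\delta^2)/b$. We have $J\ge0$, because $(1-\delta^2)/b\le2$ and $h\mu\le1/2$. Iterating and using $b\le2$ proves \eqref{eq:rate}. Letting $\eta\downarrow0$ gives $\cE_p\le\cB(\delta)$.

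\emph{Lower bound.} Assume $\delta>0$, and let $y$ attain the maximum in \eqref{eq:delta}. For $w\in\mathbb R$, put $G(w)=(\alpha^2+\sigma^2\mu^2w^2)^{1/2}$, $f_i(0)=0$ and
\begin{equation}
f_i'(w)=\mu w+(y_i-\delta)\min\Big\{\frac{G(w)-\mu w}{1-\delta},\ \frac{G(w)+\mu w}{1+\delta}\Big\}.
\end{equation}
These derivatives are Lipschitz, and $F(w)=\mu w^2/2$. Write the minimum as $\vartheta G(w)$, where $\vartheta\in[0,1]$. The vector $(f_i'(w))_i/G(w)$ equals $\vartheta y+(1-\vartheta)\one$ if $\mu w\ge\delta G(w)$, and $\vartheta y-(1-\vartheta)\one$ otherwise. By convexity of the norm, the losses are $p$-dissimilar.

Fix any $\bar w>0$ with $\mu\bar w<\delta G(\bar w)$. Below, the constants $c_j>0$ do not depend on $h$ or $w$. Since $\mu w/G(w)$ is increasing and $\langle\nu,y\rangle=0$, every $w\le\bar w$ satisfies
\[
-g(w)=\frac{\delta G(w)-\mu w}{1+\delta}\ge c_1G(w).
\]
Let $V(w)=\max\{\bar w-w,0\}^2$, and let $h$ be small. For $w<\bar w$, \eqref{eq:step} gives $\E'W\ge c_1hG/2$. In this range we also have $G\ge c_2(\bar w-w)$ and $G^2\le c_3(1+V)$. Expanding $(\bar w-w-W)^2$ gives
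\begin{equation}\label{eq:lyap}
\E'V(w+W)\le(1-c_4h)V(w)+c_5h^2 .
\end{equation}
For $w\ge\bar w$, the function $G$ is $\sigma\mu$-Lipschitz, so $w+W\ge\bar w-2h\Gamma G(\bar w)$ once $2h\Gamma\sigma\mu\le1$. After enlarging $c_5$, \eqref{eq:lyap} holds in this range too.

Rounds without a survivor leave $V$ unchanged, so $\limsup_t\E V(w^t)\le c_5h/c_4$. Since $\bar w\le|w|+V(w)^{1/2}$, it follows that $\liminf_t(\E|w^t|^2)^{1/2}\ge\bar w-O(\sqrt h)$. Hence $\cE_p\ge\mu\bar w^2/2$. The condition on $\bar w$ reads $\mu^2\bar w^2(1-\sigma^2\delta^2)<\alpha^2\delta^2$, and the supremum of $\mu\bar w^2/2$ over such $\bar w$ is $\cB(\delta)$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:floor}}\label{app:floor}
\emph{Part 1.} We may assume $\delta_\star<1$. Let $\angle(\cdot,\cdot)$ denote the angle between nonzero vectors of a real Hilbert space, which satisfies the triangle inequality. We use three facts about positive vectors $u,u',v$. The second is the angle form of Kantorovich's inequality.

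(i) $\tan\angle(Pu,\one)\le\lambda\tan\angle(u,\one)$, and likewise for $P^\top$. Indeed, both matrices fix $\one$, preserve its orthogonal complement, and have norm at most $\lambda$ there.

(ii) If $su\le u'\le u$, then $\angle(u,u')\le\arcsin\kappa$. Indeed, $\|\frac2{1+s}u'-u\|_2\le\kappa\|u\|_2$.

(iii) If $\angle(u,\one)+\angle(v,\one)\le\Phi<\pi/2$, $\|y\|_\infty\le1$ and $\langle\one,y\rangle>\sin\Phi$, then $\langle uv,y\rangle>0$. To see this, regard complex vectors as a real Hilbert space with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$, and put $z=y+\mathrm i\sqrt{\one-y^2}$. The entries of $z$ have modulus one, so multiplication by $z$ preserves angles. Therefore
\[
\angle(u,zv)\le\angle(u,\one)+\angle(\one,z)+\angle(z,zv)\le\Phi+\arccos\langle\one,y\rangle<\pi/2 .
\]
The inner product of $u$ and $zv$ is $\langle uv,y\rangle$, which is thus positive.

Now define
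\[
\varphi=\tfrac12(\arcsin\delta_\star+\arcsin\kappa),\qquad\varphi'=\tfrac12(\arcsin\delta_\star-\arcsin\kappa),
\]
so that $0\le\varphi'<\varphi<\pi/2$. We have
\[
\frac{\tan\varphi-\tan\varphi'}{\tan\varphi+\tan\varphi'}=\frac{\sin(\varphi-\varphi')}{\sin(\varphi+\varphi')}=\frac\kappa{\delta_\star}=\frac{1-\lambda}{1+\lambda},
\]
which means that $\tan\varphi'=\lambda\tan\varphi$. By (i), a step of the walk takes a vector within angle $\varphi$ of $\one$ to a vector within angle $\varphi'$. By (ii), the losses on a hop then take it to a vector within angle $\varphi'+\arcsin\kappa=\varphi$. By induction, all vectors $u_q$ and $v_q$ of Lemma~\ref{lem:fb} lie within angle $\varphi$ of $\one$. In the sender-dependent case, $u_1$ is constant and $u_{q+1}=P^\top(E_qu_q)$, so the same induction places every $u_q$ within angle $\varphi'$.

In the sender-dependent case, apply (iii) with $\Phi=\varphi+\varphi'=\arcsin\delta_\star$. If $\|y\|_\infty\le1$ and $\langle\one,y\rangle>\delta_\star$, then $\langle u_qv_q,y\rangle>0$ for every $q$, and so $\langle\nu,y\rangle>0$. This proves $\delta_\infty\le\delta_\star$. In the general case we may assume $\delta_\star+\kappa<1$. Then $2\varphi<\pi/2$, and taking $\Phi=2\varphi$ gives $\delta_\infty\le\sin2\varphi\le\delta_\star+\kappa$.

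\emph{Part 2.} We may assume that $x$ is positive and rational. Split the clients into clusters $A$ and $B$, of relative sizes $\pi_A=(1-x)/2$ and $\pi_B=(1+x)/2$. With probability $\lambda$ the walk draws a uniform client from its current cluster, and otherwise it draws a uniform client from the whole network. The matrix is symmetric, with eigenvalues $1$, $\lambda$ and $0$. Clients in $A$ send with success probability $e_A=1$, and clients in $B$ with $e_B=s$.

The sequence of clusters is a Markov chain with matrix $T_{kl}=\lambda\one\{k=l\}+(1-\lambda)\pi_l$. Put $a_k=\sqrt{\pi_ke_k}$ and $S_{kl}=\sqrt{\pi_ke_k}\,T_{kl}\sqrt{e_l/\pi_l}$. Given survival, a sequence $k_1,\dots,k_Q$ has probability proportional to $a_{k_1}S_{k_1k_2}\cdots S_{k_{Q-1}k_Q}a_{k_Q}$. The matrix $S$ is symmetric with positive entries. Let $\psi$ be its Perron vector, with $\psi_A^2+\psi_B^2=1$. As $\min\{q,Q-q\}\to\infty$,
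\[
\Prb(X_q\in A\mid\text{survival})=\frac{(S^{q-1}a)_A\,(S^{Q-q}a)_A}{a^\top S^{Q-1}a}\longrightarrow\psi_A^2 .
\]
Hence $\langle\nu,\one_A\rangle\to\psi_A^2$ as $Q\to\infty$. The eigenvector equations give $S_{AB}(\psi_A^2-\psi_B^2)=(S_{AA}-S_{BB})\psi_A\psi_B$. Since $x<\delta_\star$,
\[
2(S_{AA}-S_{BB})=(1+\lambda)(1-s)-(1-\lambda)(1+s)x>0 .
\]
Thus $\psi_A^2>1/2$. For large $Q$, the vector $y=\one_B-\one_A$ has $\langle\nu,y\rangle<0$ and $\langle\one,y\rangle=x$, so \eqref{eq:test} gives $\delta_\infty\ge x$.

The last assertion of the theorem follows from Proposition~\ref{prop:reduction} on letting $x\uparrow\min\{\delta_\star,1\}$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
Consider a block of positions $c-k,\dots,c+k$ and a client $o$, called its center. For $0\le j\le k$, call position $c\pm j$ \emph{good} if $X_{c\pm j}\in B^\pm(o,j)$. Let the hop leaving a position of the block succeed with probability $1$ if the position is good, and with probability $s$ otherwise. This pattern is sender-dependent. Hops outside the blocks are perfect.

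Let $t_o$ be the number of positions of the block that are not good. The block contributes a factor $s^{t_o}$ to the survival probability, and $t_o=0$ if $X_c=o$.

Fix the walk and let $o$ vary. If some position is good, let $j(o)$ be the least $j$ such that $c-j$ or $c+j$ is good. If $j(o)=j$, then $o\in B^+(X_{c-j},j)\cup B^-(X_{c+j},j)$, which leaves at most $6D^j$ choices of $o$. In that case $t_o\ge2j-1$. If no position is good, then $t_o=2k+1$. Hence, for every walk and every $z\in(0,1)$,
\begin{equation}\label{eq:count}
\sum_oz^{t_o}\le Uz^{2k+1}+\frac6z\sum_{j=0}^k(Dz^2)^j .
\end{equation}

\emph{Part 1.} Use a single block with $k=\lfloor\log_DU\rfloor$. Since $Ds^2\ge1$ and $D^k\le U$, \eqref{eq:count} gives $\sum_os^{t_o}\le7(k+1)Us^{2k-1}$. The law of the walk does not depend on $o$, and $\sum_o\Prb(X_c=o)=1$. Some center $o$ therefore satisfies
\[
\Prb(X_c=o\mid\text{survival})=\frac{\Prb(X_c=o)}{\E s^{t_o}}\ge\frac{s^{1-2k}}{7(k+1)U}.
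\]
Since $k+1\le Q$, we get $\nu_o\ge s^{1-2k}/(7Q^2)$. The claim follows from $\|\nu\|_2^2\ge\nu_o^2/U$ and $s^{-4k}\ge s^4U^{4\theta}$.

\emph{Part 2.} Fix $z$ with $s<z<D^{-1/2}$, and put $k=\lceil\ln U/(2\ln(1/z))\rceil$. Then $Uz^{2k}\le1$, and $D^k\le DU^{1-\xi}$ for a constant $\xi>0$. The right side of \eqref{eq:count} is bounded by a constant, and so is $\sup_{t\ge0}t(s/z)^t$. The choice $o=X_c$ shows that $\sum_os^{t_o}\ge1$. Thus there is $C=C(D,s,z)$ such that every walk satisfies
\begin{equation}\label{eq:deficit}
\sum_ot_os^{t_o}\le C\sum_os^{t_o}.
\end{equation}
Use $m=\lfloor Q/(2k+1)\rfloor$ disjoint blocks with centers $o_1,\dots,o_m$, and let $T$ be the total number of their positions that are not good. For a fixed walk, sums over the centers factorize over the blocks. So \eqref{eq:deficit} gives
\[
\sum_{o_1,\dots,o_m}Ts^T\le Cm\sum_{o_1,\dots,o_m}s^T .
\]
Take expectations over the walk. For some choice of centers, $\E[Ts^T]\le Cm\,\E s^T$, that is, $\E[T\mid\text{survival}]\le Cm$.

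At every good position the walk is in $A=\bigcup_l\big(B^-(o_l,k)\cup B^+(o_l,k)\big)$, and $|A|\le6QD^k=o(U)$. At most $2k$ positions lie outside the blocks. Therefore
\[
1-\langle\nu,\one_A\rangle\le\frac{Cm+2k}Q=o(1).
\]
Finally, \eqref{eq:test} with $y=\one-2\cdot\one_A$ gives $\delta_\infty\ge1-2|A|/U$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:nb}}\label{app:nb}
Let $P$ be the matrix of $(Y_q)$ on directed edges. It is doubly stochastic. We use the following result of Lubetzky and Peres \cite[Proposition 3.1]{LP}. For a connected $(D+1)$-regular graph, $DP$ is unitarily similar to a block-diagonal matrix. Its blocks are one scalar $D$, some scalars $\pm1$, and one upper triangular $2\times2$ block for each nontrivial adjacency eigenvalue $\lambda_i$. The diagonal entries of that block are the roots of $x^2-\lambda_ix+D$, and its off-diagonal entry has modulus less than $2D$.

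On a Ramanujan graph these roots have modulus $\sqrt D$, and the block $D$ belongs to the constant vector. Taking powers of the blocks gives
\[
\|P^k-\Pi\|_{2\to2}\le\rho_k:=(1+2k\sqrt D)D^{-k/2}.
\]
We also have $\|P^k-\Pi\|_{\infty\to\infty}\le2$. Riesz--Thorin interpolation gives $\|P^k-\Pi\|_{a\to a}\le2\rho_k^{2/a}$. The same bounds hold for $P^\top$.

\emph{Bounding the two factors.} Rescale each $u_q$ and $v_q$ of Lemma~\ref{lem:fb} to have mean one. Then $s^q\one\le u_q\le s^{-q}\one$, and \eqref{eq:fb} gives
\begin{equation}\label{eq:sandwich}
s^k(P^\top)^ku_q\le u_{q+k}\le s^{-k}(P^\top)^ku_q .
\end{equation}
Since $\theta<1/a$, we can fix $k=k(D,s,a)$ such that $2s^{-k}\rho_k^{2/a}\le1/2$. Then
\[
\|u_{q+k}\|_a\le s^{-k}+\tfrac12\|u_q\|_a .
\]
By induction, $\|u_q\|_a\le H:=2s^{-k}$ for all $q$. The same argument, run backward from $Q$, gives $\|v_q\|_a\le H$.

\emph{Bounding the normalization.} Fix $\ell$ with $\rho_\ell H^2\le1/2$. For $q>\ell$, \eqref{eq:sandwich} gives
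\[
\langle u_q,v_q\rangle\ge s^\ell\langle u_{q-\ell},P^\ell v_q\rangle\ge s^\ell(1-\rho_\ell H^2)\ge s^\ell/2 .
\]
For $q\le\ell$, the same bound follows from $u_q\ge s^\ell\one$.

\emph{Conclusion.} By the Cauchy--Schwarz inequality, the density of $Y_q$ given survival has $L^{a/2}$ norm at most $K=2s^{-\ell}H^2$. The density of $X_q$ is its average over the edges with a given head, and $\nu$ is a further average over $q$. Hence $\|\nu\|_{a/2}\le K$. Comparing norms on a set of $U$ points gives $\|\nu\|_2^2\le K^2U^{4/a-1}$.

Since $a>2$, we can choose $T$ so large that $\langle\nu,\one\{\nu>T\}\rangle\le K^{a/2}T^{1-a/2}\le1/4$. With $b=1/T$,
\[
\delta_\infty\le\|\one-b\nu\|_1=1+b-2\langle\one,\min\{\one,b\nu\}\rangle\le1-b/2 .
\]
All constants depend only on $D$, $s$ and $a$. \hfill$\square$

\end{document}
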